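# Two-Sided Regret Bounds for Representative Action Selection on Every Action Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Representative actions for a family of bandits can be chosen by sampling $K$ instances and keeping their optimal actions. Zhou, Kozdoba and Mannor bounded the expected regret $R_K$ of this algorithm in terms of a clustering of the action space. Their bound can exceed the true regret by a factor of order $K$.

We determine $R_K$ in their Gaussian model, for every action space and every $K$, up to one logarithm and a constant rescaling of $K$. Let $\Gamma(p)$ be the least regret of an assignment of actions to instances in which each action used serves at least a fraction $p$ of the instances, and let $\Lambda(k)=\sup_p e^{-kp}\Gamma(p)$. Then
$$\tfrac1{32}\,\Lambda(450K)\le R_K\le 33\log(eK)\,\Lambda(K/30).$$
There is no additive error and no dependence on the dimension. The logarithm is necessary up to a factor $\log\log K$. We also give two-sided bounds for non-centered rewards under log-concave priors.

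## 1 Introduction

A decision-maker who meets many related problems often keeps a short list of options. A pharmacy, for example, might stock the drugs that turned out to be best for its last $K$ patients. Such a list is known to work well when the options fall into a few tight clusters. That condition is only sufficient, which leaves a question: what property of the options actually determines how well the list performs?

We show that the answer is a minimum-demand property. The sampled list performs about as well as the best inventory in which every stocked drug is dispensed to a fraction of order $1/K$ of the patients or more. The comparison holds in both directions.

### 1.1 The Subset Selection Problem

We use the model of Zhou, Kozdoba and Mannor (2025). A family of bandits shares an action space $\mathcal A_{\rm full}$. An instance $\theta$ is drawn from a distribution $\mathcal P$, and action $a$ has mean reward $\mu_a(\theta)$. Restricting play to $\mathcal A\subseteq\mathcal A_{\rm full}$ costs
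$$\mathrm{Regret}(\theta)=\max_{a\in\mathcal A_{\rm full}}\mu_a(\theta)-\max_{a\in\mathcal A}\mu_a(\theta).$$
Until Section 5, the rewards form a canonical Gaussian process:
$$\mathcal A_{\rm full}\subset\mathbb R^n\text{ compact},\qquad \mu_a(\theta)=\langle a,\theta\rangle,\qquad \mathcal P=\mathcal N(0,I).\tag{1}$$

### 1.2 The Subset Selection Algorithm

Write $a^*(\theta)$ for the optimal action and $q$ for its distribution.

> **Algorithm 1** (the Epsilon Net Algorithm of Zhou et al.).
> Draw $\theta_1,\dots,\theta_K$ independently from $\mathcal P$. Return $\mathcal A=\{a^*(\theta_1),\dots,a^*(\theta_K)\}$.

Let $R_K=\mathbb E_{\theta,\mathcal A}[\mathrm{Regret}]$, where $\theta$ is a fresh instance. Take a partition of $\mathcal A_{\rm full}$ into clusters $r_1,\dots,r_m$ of diameter at most $\epsilon$, with reference points $a_\ell\in r_\ell$. The main theorem of Zhou et al. states that
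$$R_K\le\max_\ell\mathbb E\max_{a\in r_\ell}(\mu_a-\mu_{a_\ell})+C\epsilon\sqrt{\log m}+\Big(\sum_\ell q(r_\ell)(1-q(r_\ell))^{2K}\cdot\mathbb E\max_{a\in\mathcal A_{\rm full}}\mu_a^2\Big)^{1/2}.\tag{2}$$

### 1.3 Motivations

Bound (2) does not identify the rate at which the regret decays. On the unit circle it gives no better than $1/K$ for any partition, while the regret is nearly quadratically smaller (Example 9). The lower bounds of Zhou et al. do not identify the rate either. They subtract a term of order $\operatorname{diam}(\mathcal A_{\rm full})\sqrt{\log|\mathcal A|}$, so they become negative as the subset grows.

The best subset of a given size is also not the right benchmark. For the three actions $(\pm1,0)$ and $(0,\eta)$, a subset of size three has zero regret. But the last action is optimal with probability of order $\eta$, and the algorithm typically misses it until $K$ is of order $1/\eta$. A benchmark that matches the algorithm must take account of how often each action is used.

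### 1.4 Contributions

- **A characterization of the regret.** Our main result, Theorem 6, bounds $R_K$ on both sides by a single quantity that involves neither the algorithm nor $q$. After a constant rescaling of $K$, no valid bound can improve on it by more than $O(\log K)$ on any action space. In particular, it determines the exponent of every polynomial regret rate.

- **The size of the remaining gap.** With polynomially more samples the logarithm becomes a constant (Theorem 3). That constant is optimal, and without the extra samples the logarithm is nearly unavoidable (Theorem 10).

- **Generalization.** The lower bound of Theorem 5 holds with the same constants for every log-concave prior and arbitrary reward means. The upper bound extends to that setting with a dimension factor (Theorem 11).

## 2 Related Work

**Representative Action Selection.** The problem and Algorithm 1 are due to Zhou et al. (2025), who build on the $\epsilon$-nets of Haussler and Welzl (1987). Zhou and Mannor (2025) extend the partition-based analysis to Markov decision processes and near-optimal oracles. We know of no earlier upper and lower bounds for this algorithm that match, even up to logarithms, on every action space.

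**Random Polytopes.** Under (1), $R_K$ is the expected Gaussian-width deficit of a random polytope. Bárány and Larman (1988) showed that the volume missed by uniform samples from a convex body is comparable to the volume of its wet part, with dimension-dependent constants. See also Fresen and Vitale (2014) and the survey of Prochno, Schütt and Werner (2021). Our Lemma 1 is an elementary counterpart of these floating-body comparisons. The new step is to compare the resulting quantile with an optimization problem, free of the dimension.

**Sparsification of Gaussian Processes.** De, Nadimpalli, O'Donnell and Servedio (2024) and Nadimpalli (2026) approximate a Gaussian supremum by a maximum of few *shifted* linear functions. The latter paper shows that $\exp(\Theta(\varepsilon^{-2}))$ functions are necessary and sufficient in the worst case for error $\varepsilon$ times the Gaussian width. In our problem rewards cannot be shifted, and the bounds concern each individual action space.

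**Lower-Bounded Clustering.** Our benchmark is a continuous form of facility location with a minimum load (Karger and Minkoff, 2000; Guha, Meyerson and Munagala, 2000) and of $r$-gather clustering (Aggarwal et al., 2006). Opening centers greedily in order of radius is a standard device (Mettu and Plaxton, 2003). Its analysis uses the triangle inequality, which our loss does not satisfy.

**Bregman Quantization.** Our loss is a Bregman divergence of a possibly nonsmooth support function. Reducing a cell to its barycenter is standard for such losses (Banerjee et al., 2005). Boutoille and Pagès (2026) find the asymptotics of optimal quantizers for smooth, strictly convex generators in fixed dimension.

**Optimal Transport.** We replace the triangle inequality by a midpoint argument. It uses the prescribed-mass cells of Aurenhammer, Hoffmann and Aronov (1998). It is a semi-discrete version of displacement convexity (McCann, 1997) along the generalized geodesics of Ambrosio, Gigli and Savaré (2005).

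## 3 Problem Setup and Allocations

### 3.1 Gaps and Their Quantiles

Define the optimal reward, the gap of an action, and the range of the rewards by
$$h(\theta)=\max_a\mu_a(\theta),\qquad g(\theta,a)=h(\theta)-\mu_a(\theta),\qquad \omega(\theta)=\max_a g(\theta,a).$$
All three are convex in $\theta$. We fix a Borel choice of $a^*(\theta)$. The maximizer is unique wherever $h$ is differentiable, hence almost surely. Put $w=\mathbb Eh(\theta)$ and $D=\operatorname{diam}(\mathcal A_{\rm full})$. Under (1), $\omega(x)\le D\|x\|_2$ and $\mathbb E\omega(\theta)=2w$. Logarithms are natural.

For $u\ge0$ and $0<s\le1$, let
$$\sigma(\theta,u)=q\{a:g(\theta,a)\le u\},\qquad \rho_s(\theta)=\min\{u\ge0:\sigma(\theta,u)\ge s\},\qquad Q(s)=\mathbb E\rho_s(\theta).$$

**Lemma 1.** *For every $K\ge1$,*
$$R_K=\int_0^1Q(s)\,K(1-s)^{K-1}\,ds.$$
*In particular, $R_K\ge(1-s)^KQ(s)$ for every $s\in(0,1]$.*

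### 3.2 Allocations

**Definition 1.** An *allocation* is a finite Borel partition $C_1,\dots,C_m$ of the instance space into cells of positive probability, together with actions $b_1,\dots,b_m\in\mathcal A_{\rm full}$. The *share*, *barycenter* and *mean gap* of cell $j$ are
$$p_j=\mathcal P(C_j),\qquad x_j=\mathbb E[\theta\mid C_j],\qquad \delta_j=\mathbb E[g(\theta,b_j)\mid C_j].$$
The *cost* of the allocation is $\sum_jp_j\delta_j$.

The actions $b_j$ are arbitrary. They may be optimal for no instance, in which case Algorithm 1 can never select them.

**Definition 2.** For $0<p\le1$, let $\Gamma(p)$ be the infimum of the costs of allocations whose shares are all at least $p$. For real $k>0$, let
$$\Lambda(k)=\sup_{0<p\le1}e^{-kp}\,\Gamma(p).$$

The function $\Gamma$ is nondecreasing, and $\Lambda$ is nonincreasing. Under (1), $\Gamma(1)=w$.

## 4 Regret Analysis

Section 4.1 compares the algorithm with allocations at one scale, first from above and then from below. Section 4.2 combines the scales. Complete proofs are in the appendix.

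### 4.1 Allocations and Single-Scale Bounds

To compete with an allocation, the algorithm needs one good action at each barycenter.

**Lemma 2.** *Fix an allocation. Suppose that $\lambda_j\ge0$ and $s_j>0$ satisfy*
$$q(G_j)\ge s_j,\qquad\text{where }G_j=\{a:\mu_{b_j}(x_j)-\mu_a(x_j)\le\lambda_j\}.$$
*Then:*

*(a) $R_K\le\sum_jp_j\big[\delta_j+\lambda_j+\omega(x_j)(1-s_j)^K\big]$.*

*(b) $Q(s)\le2\sum_jp_j(\delta_j+\lambda_j)$ whenever $0<2s\le\min_js_j$.*

Such actions turn out to be common, with no clustering assumption.

**Theorem 3 (Upper bound from an allocation).** *For every allocation and every $t>0$, the hypothesis of Lemma 2 holds with*
$$\lambda_j=\delta_j/t,\qquad s_j=(p_j/e)^{(1+t)^2}.\tag{3}$$
*Consequently,*
$$R_K\le\Big(1+\frac1t\Big)\sum_jp_j\delta_j+D\sum_jp_j\sqrt{2\log(1/p_j)}\,e^{-Ks_j},\tag{4}$$
*and, for every $p\in(0,1]$,*
$$R_K\le\Big(1+\frac1t\Big)\Gamma(p)+D\sqrt{2\log(1/p)}\,\exp\big(-K(p/e)^{(1+t)^2}\big).\tag{5}$$

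*Proof sketch.* The instances on which $b_j$ has gap at most $\delta_j$ have probability at least $p_j/e$. After translating such an instance by $tx_j$, its optimal action loses at most $\delta_j/t$ to $b_j$ at $x_j$. Since $\|x_j\|_2^2\le2\log(1/p_j)$, the translated set still has probability at least $s_j$. $\square$

**Remark 4 (The Partition Bound).** Lemma 2 also contains (2), up to constants. Use the cells $\{a^*(\theta)\in r_\ell\}$ of positive probability, with actions $a_\ell$. The cost is at most $\mathbb E\max_\ell\max_{a\in r_\ell}(\mu_a-\mu_{a_\ell})$, which Zhou et al. bound by the first two terms of (2). Take $\lambda_\ell=\epsilon\|x_\ell\|_2$ and $s_\ell=q(r_\ell)$. The bound on $\|x_\ell\|_2$ and Jensen's inequality give $\sum p_\ell\lambda_\ell\le\epsilon\sqrt{2\log m}$. Also $\sum p_\ell\,\omega(x_\ell)^2\le4\,\mathbb E\max_a\mu_a^2$. By Cauchy–Schwarz, the last term in Lemma 2(a) is at most twice the last term of (2).

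The converse says that whenever the algorithm does well, a cheap allocation with large shares exists.

**Theorem 5 (Lower bound from allocations).** *For every $K\ge1$ and $0<p\le1/256$,*
$$R_K\ge\tfrac1{32}(1-256p)^K\,\Gamma(p).$$

The algorithm's own output need not provide such an allocation, because some of its actions may serve very few instances.

*Proof sketch.* Raise a tolerance geometrically. Open an action whenever it can serve a mass $p$ of the unserved instances within the current tolerance. Consider the unserved instances that a random optimal action serves well with probability at least $256p$. Match them, by optimal transport, to the instances that generate those actions. The midpoints fill a set at least eight times as large, and all of them were unserved at the previous tolerance. Summing this recursion bounds the cost by $32\,Q(256p)$. $\square$

### 4.2 Regret Bounds for the Algorithm

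**Theorem 6 (Main theorem).** *Under (1), for every dimension $n$, every compact action space and every $K\ge1$,*
$$\frac1{32}\,\Lambda(450K)\;\le\;R_K\;\le\;33\log(eK)\,\Lambda(K/30).$$

*Proof sketch.* Theorem 3, with $t$ of order $1/\log(1/s)$, bounds $Q(s)$ by $4\log(e/s)\,\Gamma(\min\{15s,1\})$. We integrate this using Lemma 1. For the lower bound, Theorem 5 handles small shares, and the symmetry $\theta\mapsto-\theta$ handles the rest. $\square$

**Remark 7 (Comparison with Other Bounds).** Let $B_K$ be any valid upper bound on $R_K$ for a given action space. It could be (2) with the best partition, a chaining bound, or $R_K$ itself. With $K'=13500K$ samples, the upper bound of Theorem 6 is at most $1056\log(eK')\,B_K$. Bound (2) has no such property, as Example 9 shows. We have not optimized the numerical constants.

**Corollary 8 (Regret exponents).** *Let $\alpha\ge0$. Then $R_K=K^{-\alpha+o(1)}$ as $K\to\infty$ if and only if $\Gamma(p)=p^{\alpha+o(1)}$ as $p\to0$.*

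*Proof.* By Theorem 6 and monotonicity, the first condition is equivalent to $\Lambda(k)=k^{-\alpha+o(1)}$. For large $k$, splitting the supremum at $p=(\log k)^2/k$ gives
$$e^{-1}\Gamma(1/k)\le\Lambda(k)\le\max\big\{\Gamma((\log k)^2/k),\;k^{-\log k}w\big\}.$$
The last entry decays faster than any power of $k$, so the two conditions are equivalent. $\square$

**Example 9.** Let $\mathcal A_{\rm full}$ be the unit circle. Allocating each of $\lfloor1/p\rfloor$ equal sectors to its central direction gives $\Gamma(p)=O(p^2)$. Theorem 6 therefore gives $R_K=O(K^{-2}\log(eK))$.

In contrast, (2) is $\Omega(1/K)$ for every partition. If some cluster has diameter at least $1/K$, the first term is at least $1/(\sqrt{2\pi}K)$. Otherwise each cluster has $q(r_\ell)\le1/(3K)$, and the third term is at least $\sqrt{2/3}$.

The losses in Theorems 3 and 6 are real features of the algorithm.

**Theorem 10 (Sharpness).**

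*(a) For each $t>0$, inequality (5) is false in general if $1+1/t$ is replaced by any smaller constant.*

*(b) There are an absolute constant $c_0>0$ and a sequence of action spaces and sample sizes $K\to\infty$ such that, for every fixed $c>0$, eventually*
$$R_K\ge c_0\,\frac{\log K}{\log\log K}\,\Lambda(cK).$$

*Proof sketch.* Start with $m$ orthonormal actions. Add variants of each that give up a small fraction of its reward for a bonus tied to one direction of a very large auxiliary space. The original actions are nearly optimal on their cells but rarely optimal. The algorithm therefore collects variants, whose bonuses almost vanish on a fresh instance. $\square$

## 5 Generalization to Log-Concave Priors

We now allow arbitrary means and non-Gaussian instances:
$$\mathcal P\text{ has a log-concave density on }\mathbb R^n,\qquad\mu_a(\theta)=c_a+\langle v_a,\theta\rangle.\tag{6}$$
Actions are identified with the pairs $(c_a,v_a)$, which form a compact set. The definitions of Section 3 are unchanged.

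**Theorem 11.** *Under (6), for every $K\ge1$ and $0<p\le1/256$,*
$$\tfrac1{32}(1-256p)^K\,\Gamma(p)\;\le\;R_K\;\le\;2\big(n+\log(1/p)\big)\Gamma(p)+e^{-Kp/11}\,\mathbb E\omega(\theta).$$

*Proof sketch.* The proof of Theorem 5 uses only (6). For the upper bound, we replace the translation in Theorem 3 by a contraction toward the barycenter. $\square$

**Remark 12 (Sub-Gaussian Processes).** Sub-Gaussian increments alone do not give an upper bound like that of Theorem 6. Take $N$ equally likely instances. Action $j$ pays $1$ on instance $j$ and $0$ elsewhere, and one more action always pays $1-\eta$. The increments are bounded by $1$ and $\Gamma(p)\le\eta$ for all $p$. Yet $R_K=(1-1/N)^K$, however small $\eta>0$ is.

## 6 Conclusions and Future Work

In the Gaussian model, the regret of collecting sampled optimal actions is governed by allocations with a minimum share, on every action space and at every sample size. Two questions remain open here. The worst-case factor in Theorem 6 is located only between $\log K/\log\log K$ and $\log K$. We also do not know which non-Gaussian priors admit a dimension-free upper bound.

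## Appendix

**Summary.** Appendix A proves Lemmas 1 and 2 under (6). Appendices B–D prove Theorems 3, 5 and 6, and Appendices E and F prove Theorems 10 and 11.

Besides elementary Gaussian estimates, we use one published result (Prékopa, 1973; Borell, 1975). If $\mathcal P$ has a log-concave density, $A$ and $B$ are Borel sets, and $0<t<1$, then
$$\mathcal P\big((1-t)A+tB\big)\ge\mathcal P(A)^{1-t}\,\mathcal P(B)^t.\tag{7}$$
The Minkowski sum here is analytic, hence Lebesgue measurable.

## A Proofs of Lemmas 1 and 2

**Lemma 1.** Fix $\theta$. The map $s\mapsto\rho_s(\theta)$ is the quantile function of $g(\theta,a)$ for $a\sim q$. The minimum of $K$ independent gaps thus has the law of $\rho_\xi(\theta)$, where $\xi$ is the minimum of $K$ independent uniform variables. This $\xi$ has density $K(1-s)^{K-1}$. Integrating over $\theta$ gives the identity. The inequality follows because $Q$ is nonnegative and nondecreasing, and $\Pr[\xi\ge s]=(1-s)^K$. $\square$

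**Lemma 2.** Rewards are affine in $\theta$, so for every fixed action $a$,
$$\mathbb E[g(\theta,a)\mid C_j]=\delta_j+\mu_{b_j}(x_j)-\mu_a(x_j).\tag{8}$$
This is at most $\delta_j+\lambda_j$ for $a\in G_j$, and at most $\delta_j+\omega(x_j)$ for every $a$.

For (a), condition on $\mathcal A$, which is independent of $\theta$. Serve all of $C_j$ with one element of $\mathcal A\cap G_j$ if there is one, and with any element of $\mathcal A$ otherwise. The second case has probability at most $(1-s_j)^K$. Summing (8) over the cells gives (a).

For (b), let $\bar g_j(\theta)$ be the mean of $g(\theta,a)$ under $q(\cdot\mid G_j)$. Markov's inequality gives $\sigma(\theta,2\bar g_j(\theta))\ge q(G_j)/2\ge s$. Hence $\rho_s(\theta)\le2\bar g_j(\theta)$. Integrate this over $C_j$, apply (8), and sum over $j$. $\square$

## B Proof of Theorem 3

We first need a variant of the $1/e$ inequality of Grünbaum (1960).

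**Lemma 13.** *Under (6), for every cell of an allocation, the set $S_j=\{y:g(y,b_j)\le\delta_j\}$ has $\mathcal P(S_j)\ge p_j/e$.*

*Proof.* Let $X=g(\theta,b_j)$ and $F(u)=\Pr[X\le u]$. By (7) and the convexity of $g(\cdot,b_j)$, the function $\log F$ is concave on $\{F>0\}$. Also $\Pr[F(X)\le v]\le v$ for all $v\ge0$. Therefore
$$\mathbb E\big[-\log F(X)\,\mathbf 1_{C_j}\big]\le\int_0^\infty\min\{p_j,e^{-r}\}\,dr=p_j\log(e/p_j).$$
Jensen's inequality gives $\log F(\delta_j)\ge\mathbb E[\log F(X)\mid C_j]\ge\log(p_j/e)$. $\square$

*Proof of Theorem 3.* Fix a cell and drop the index $j$.

**Step 1: The barycenter is short.** By Jensen's inequality,
$$e^{\|x\|_2^2}\le\mathbb E[e^{\langle x,\theta\rangle}\mid C]\le p^{-1}e^{\|x\|_2^2/2}.$$
Hence $\|x\|_2\le\sqrt{2\log(1/p)}$.

**Step 2: Translated instances have good optimal actions.** Let $y\in S$ and $a=a^*(y+tx)$. Then $\langle a-b,y+tx\rangle\ge0$, so
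$$t\langle b-a,x\rangle\le\langle a-b,y\rangle\le g(y,b)\le\delta.$$
With $\lambda=\delta/t$, this says that $a\in G$. Thus $q(G)\ge\mathcal P(S+tx)$.

**Step 3: The translated set is large.** This step is a standard Gaussian shift estimate; compare Kuelbs and Li (1998). Put $v=tx$ and $z=\sqrt{2\log(e/p)}$. Then $\mathcal P(S)\ge e^{-z^2/2}$ by Lemma 13, and $\|v\|_2\le tz$ by Step 1.

Write $\mathcal P(S+v)=e^{-\alpha^2/2}$ with $\alpha\ge0$. We claim that $\alpha\le z+\|v\|_2$. This is clear if $v=0$ or $\alpha\le\|v\|_2$. Otherwise, Hölder's inequality with exponent $r=\alpha/\|v\|_2>1$ gives
$$\mathcal P(S)=\mathbb E\big[\mathbf 1_{S+v}(\theta)\,e^{\langle\theta,v\rangle-\|v\|_2^2/2}\big]\le e^{-(1-1/r)\alpha^2/2}\,e^{(r-1)\|v\|_2^2/2}=e^{-(\alpha-\|v\|_2)^2/2},$$
which proves the claim. Hence $q(G)\ge e^{-(1+t)^2z^2/2}=(p/e)^{(1+t)^2}$, which is (3).

**Step 4: Conclusion.** Lemma 2(a), Step 1 and $\omega(x)\le D\|x\|_2$ give (4). Taking the infimum over allocations with all shares at least $p$ gives (5). $\square$

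## C Proof of Theorem 5

We work under the general assumption (6). For a possibly empty set $B$ of actions, let
$$U(B,u)=\{\theta:g(\theta,b)>u\text{ for all }b\in B\}$$
be the set of instances that $B$ leaves unserved at tolerance $u$.

**Lemma 14 (Midpoint lemma).** *Let $\mathcal A_{\rm full}$ be finite, $B\subseteq\mathcal A_{\rm full}$, and $\Delta,p>0$. Suppose that*
$$\mathcal P\big(U(B,4\Delta)\cap\{g(\cdot,a)\le\Delta\}\big)\le p\qquad\text{for every }a\in\mathcal A_{\rm full}.\tag{9}$$
*Then the set $V=U(B,4\Delta)\cap\{\sigma(\cdot,\Delta)\ge256p\}$ satisfies $\mathcal P(V)\le\frac18\mathcal P(U(B,\Delta))$.*

*Proof.* We may assume $\mathcal P(V)>0$.

**Step 1: A fractional assignment.** For $x\in V$, put
$$\pi(x,a)=\frac{q(a)\,\mathbf 1\{g(x,a)\le\Delta\}}{\sigma(x,\Delta)},\qquad\nu_a=\int_V\pi(x,a)\,d\mathcal P(x).$$
Then $\sum_a\pi(x,a)=1$ and $\sum_a\nu_a=\mathcal P(V)$. By (9) and the definition of $V$,
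$$\nu_a\le q(a)/256.\tag{10}$$
Let $J=\{a:\nu_a>0\}$. Each action in $J$ is optimal with positive probability. The slopes $v_a$, $a\in J$, are therefore distinct.

**Step 2: Rearranging the assignment.** For $\beta\in\mathbb R^J$, define
$$\Psi(\beta)=\int_V\max_{a\in J}(\mu_a+\beta_a)\,d\mathcal P-\sum_{a\in J}\nu_a\beta_a.$$
This continuous function is unchanged when the same constant is added to all coordinates. If $\max_a\beta_a=0$, then
$$\Psi(\beta)\ge\int_V\min_{a\in J}\mu_a\,d\mathcal P+\sum_a\nu_a|\beta_a|.$$
So $\Psi$ has a minimizer $\beta$.

Let $V_a$ be the set of $x\in V$ at which $a$ is the unique maximizer of $\mu_a(x)+\beta_a$ over $J$. Ties have probability zero because the slopes are distinct. By dominated convergence, $\partial\Psi/\partial\beta_a=\mathcal P(V_a)-\nu_a$. Hence $\mathcal P(V_a)=\nu_a$.

A maximum is at least an average, so
$$\sum_{a\in J}\int_{V_a}(\mu_a+\beta_a)\,d\mathcal P\ge\sum_{a\in J}\int_V\pi(\cdot,a)(\mu_a+\beta_a)\,d\mathcal P.$$
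The terms in $\beta$ are equal on the two sides. Cancel them and subtract both sides from $\int_Vh\,d\mathcal P$ to obtain
$$\sum_{a\in J}\int_{V_a}g(\cdot,a)\,d\mathcal P\le\sum_{a\in J}\int_V\pi(\cdot,a)\,g(\cdot,a)\,d\mathcal P\le\Delta\,\mathcal P(V).$$
By Markov's inequality, the sets $V'_a=V_a\cap\{g(\cdot,a)\le2\Delta\}$ satisfy
$$\sum_{a\in J}\mathcal P(V'_a)\ge\mathcal P(V)/2.\tag{11}$$

**Step 3: Midpoints.** For $a\in J$, let $N_a=\{y:a^*(y)=a\}$ and $M_a=\frac12N_a+\frac12V'_a$. By (7), (10) and $\mathcal P(V'_a)\le\nu_a$,
$$\mathcal P(M_a)\ge\sqrt{q(a)\,\mathcal P(V'_a)}\ge16\,\mathcal P(V'_a).\tag{12}$$

Take $z=(y+x)/2$ with $y\in N_a$ and $x\in V'_a$. For $a'\in J\setminus\{a\}$ we have $\mu_a(y)\ge\mu_{a'}(y)$ and $\mu_a(x)+\beta_a>\mu_{a'}(x)+\beta_{a'}$. Averaging gives
$$\mu_a(z)+\beta_a/2>\mu_{a'}(z)+\beta_{a'}/2.$$
Thus $z$ determines $a$, and the sets $M_a$ are disjoint.

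Next let $b\in B$. Since $\mu_a(y)\ge\mu_b(y)$ and $x\in U(B,4\Delta)$,
$$g(z,b)\ge\mu_a(z)-\mu_b(z)\ge\tfrac12\big(\mu_a(x)-\mu_b(x)\big)=\tfrac12\big(g(x,b)-g(x,a)\big)>\Delta.$$
So every $M_a$ lies in $U(B,\Delta)$. Summing (12) and using (11) gives $\mathcal P(U(B,\Delta))\ge8\,\mathcal P(V)$. $\square$

*Proof of Theorem 5.* Put $s=256p$. In Steps 1–3 the action space is finite.

**Step 1: A greedy allocation.** Fix $\eta>0$ and let $\Delta_k=4^k\eta$ for $k\ge0$. Start with $B=\emptyset$. At stage $k$, as long as some action $a$ satisfies
$$\mathcal P\big(U(B,\Delta_k)\cap\{g(\cdot,a)\le\Delta_k\}\big)\ge p,\tag{13}$$
add one such action to $B$. No member of $B$ satisfies (13), so the stage ends. Let $B_k$ be the resulting set, and put $U_k=U(B_k,\Delta_k)$ and $u_k=\mathcal P(U_k)$.

The sets $U_k$ decrease. Since $p<1$, some action $b$ is eventually added, and from then on $U_k\subseteq\{g(\cdot,b)>\Delta_k\}$. The function $g(\cdot,b)$ is finite and integrable. Hence $\bigcap_kU_k=\emptyset$ and
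$$H:=\sum_{k\ge0}\Delta_ku_k<\infty.$$

For each $\theta$, take the first $k$ with $\theta\notin U_k$. Assign $\theta$ to the earliest-added $b\in B_k$ with $g(\theta,b)\le\Delta_k$. Each action receives at least the set in (13) that caused it to be added, so all shares are at least $p$. Therefore
$$\Gamma(p)\le\Delta_0+\sum_{k\ge0}(\Delta_{k+1}-\Delta_k)u_k=\eta+3H.\tag{14}$$

**Step 2: A recursion.** Let $k\ge1$. When stage $k$ ends, (9) holds with $B=B_k$ and $\Delta=\Delta_{k-1}$. Moreover $U(B_k,\Delta_{k-1})\subseteq U_{k-1}$. The condition $\sigma(\theta,\Delta_{k-1})<s$ is the same as $\rho_s(\theta)>\Delta_{k-1}$. Lemma 14 thus gives
$$u_k\le\mathcal P(\rho_s>\Delta_{k-1})+\tfrac18u_{k-1}.$$

**Step 3: Summing over tolerances.** For every $\rho\ge0$, we have $\sum_{k\ge1}\Delta_k\mathbf 1\{\Delta_{k-1}<\rho\}\le\frac{16}3\rho$. Multiply the recursion by $\Delta_k$, sum over $k\ge1$, and use $u_0\le1$:
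$$H\le\eta+\tfrac{16}3Q(s)+\tfrac12H.$$
Since $H$ is finite, (14) yields $\Gamma(p)\le7\eta+32\,Q(s)$. Let $\eta\to0$ and apply Lemma 1. This proves the theorem for finite action spaces.

**Step 4: Compact action spaces.** Take a finite $1/i$-net of $\mathcal A_{\rm full}$ contained in $\mathcal A_{\rm full}$, and let $h_i$, $\Gamma_i$ and $R_{K,i}$ be its quantities. An allocation for the net is also one for the full space. Hence
$$\Gamma(p)\le\Gamma_i(p)+\mathbb E(h-h_i),$$
and the last term tends to zero.

Almost surely, each of $\theta_1,\dots,\theta_K$ has a unique optimal action in $\mathcal A_{\rm full}$. Every limit point of its optimal actions in the nets is optimal in $\mathcal A_{\rm full}$, so by compactness they converge to that action. All regrets are bounded by a constant times $1+\|\theta\|_2$. Dominated convergence gives $R_{K,i}\to R_K$, and the inequality passes to the limit. $\square$

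## D Proof of Theorem 6

**Step 1: A bound on the quantiles.** We show that
$$Q(s)\le4\log(e/s)\,\Gamma(\min\{15s,1\})\qquad(0<s\le1).\tag{15}$$
For $s>1/15$, this follows from $Q(s)\le\mathbb E\omega(\theta)=2\Gamma(1)$.

For $s\le1/15$, put $p=2e^2s\le15s$ and $L=\log(1/(2s))>2$. Then $\log(e/p)=L-1$. Choose $t>0$ with $(1+t)^2=L/(L-1)$. This gives
$$(p/e)^{(1+t)^2}=2s,\qquad1+\frac1t=\frac1{1-\sqrt{1-1/L}}\le2L.$$
Apply (3) and Lemma 2(b) to any allocation with shares at least $p$. Taking the infimum gives $Q(s)\le4L\,\Gamma(p)$, which implies (15).

**Step 2: The upper bound.** By Definition 2, $\Gamma(\min\{15s,1\})\le e^{Ks/2}\Lambda(K/30)$. Also $(1-s)^{K-1}\le e\cdot e^{-Ks}$. Lemma 1 and the substitution $u=Ks$ give
$$R_K\le4e\,\Lambda(K/30)\int_0^Ke^{-u/2}\log\frac{eK}u\,du\le4e\,\Lambda(K/30)\big(2\log(eK)+1\big).$$
Here we used $\int_0^1\log(1/u)\,du=1$. Since $12e<33$, the upper bound follows.

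**Step 3: The lower bound for small shares.** By convexity, $3^{-3s/2}\le1-s$ on $[0,2/3]$. For $p\le1/384$, Theorem 5 therefore gives
$$R_K\ge\tfrac1{32}\,3^{-384Kp}\,\Gamma(p).\tag{16}$$

**Step 4: The lower bound for large shares.** Fix $\theta$. The two sets
$$\{a:g(\theta,a)\le\rho_{2/3}(\theta)\}\quad\text{and}\quad\{a:g(-\theta,a)\le\rho_{2/3}(-\theta)\}$$
each have $q$-measure at least $2/3$, so they share an action $a$. Hence
$$\rho_{2/3}(\theta)+\rho_{2/3}(-\theta)\ge g(\theta,a)+g(-\theta,a)=h(\theta)+h(-\theta).$$
Taking expectations gives $Q(2/3)\ge w$. By Lemma 1, $R_K\ge3^{-K}w$. Since $\Gamma(p)\le w$, inequality (16) also holds for $p>1/384$.

Finally, $384\log3<450$. Taking the supremum of (16) over $p$ completes the proof. $\square$

## E Proof of Theorem 10

Let $K\ge m$. All asymptotic notation refers to $m\to\infty$ and is uniform in $K$.

**Step 1: The action space.** Put $\tau=\sqrt{2\log K}$ and $\kappa=\tau^{-3}$. In $\mathbb R^m\times\mathbb R^{K^2}$, let
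$$\mathcal A_{\rm full}=\{(e_i,0):i\le m\}\cup\big\{((1-\kappa)e_i,\;\kappa\tau v):i\le m,\ \|v\|_2=1/K\big\}.$$
For large $m$, we have $\kappa\le1/2$ and $D\le2$.

Write $\theta=(X,Z)$ and $\zeta=\|Z\|_2/K$. Then $\mathbb E(\zeta-1)^2\le\mathbb E(\zeta^2-1)^2=2/K^2$. Let $M=X_I$ be the largest coordinate of $X$, and let $Y$ be the second largest. We have
$$h(\theta)=(1-\kappa)M+\kappa\max\{M,\tau\zeta\}.$$

**Step 2: A cheap allocation.** Assign $\theta$ to $(e_I,0)$. Every share is $1/m$, and the cost is $\kappa\,\mathbb E(\tau\zeta-M)_+$.

Put $u=\sqrt{2\log m}-2\log\log m/\sqrt{2\log m}$. The Gaussian tail asymptotics give $\Pr[X_1>u]\ge(\log m)/m$ for large $m$, so $\Pr[M\le u]\le1/m$. Since $M\ge X_1$, Cauchy–Schwarz gives $\mathbb E(u-M)_+\le\sqrt{(u^2+1)/m}$. Now use
$$(\tau\zeta-M)_+\le\tau|\zeta-1|+(\tau-u)+(u-M)_+$$
to obtain
$$\Gamma(1/m)\le\frac1{2\log K}\left(1-\sqrt{\frac{\log m}{\log K}}+O\Big(\frac{\log\log m}{\log m}\Big)\right).\tag{17}$$
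The width $w$ equals $\mathbb EM$ plus the cost of this allocation. So $w\le\sqrt{2\log m}+1$ for large $m$.

**Step 3: Two likely events.** Let $E_1=\{(e_I,0)\notin\mathcal A\}$. The action $(e_i,0)$ can be optimal only if $X_i\ge\tau\zeta$. By the Gaussian tail bound and Chebyshev's inequality,
$$q\big((e_i,0)\big)\le\Pr[X_i\ge\tau-1/\tau]+\Pr[\zeta<1-\tau^{-2}]\le O\Big(\frac1{K\tau}\Big)+\frac{2\tau^4}{K^2}.$$
Since $I$ is independent of $\mathcal A$, a union bound over the $K$ samples gives $\Pr[E_1]=1-o(1)$.

Let $E_2=\{Y\le(1-\kappa)M\}$. This event holds whenever $Y\le0$. Given $Y=y>0$, the variable $M$ is a standard Gaussian conditioned to exceed $y$. Its density is at most $y+1$, by the standard bound on the Gaussian hazard rate. So $E_2$ fails with conditional probability at most
$$(y+1)\Big(\frac y{1-\kappa}-y\Big)\le2\kappa y(y+1).$$
Since $\mathbb E\max_iX_i^2=O(\log m)$, we get $\Pr[E_2^c]=O(\kappa\log m)=o(1)$.

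**Step 4: The regret of the algorithm.** Let $W$ be the maximum of $0$ and the numbers $\langle v,Z\rangle$, where $v$ ranges over the vectors appearing in selected actions of the second kind. There are at most $K$ such vectors. They have norm $1/K$ and are independent of $Z$, so $\mathbb EW\le\sqrt{2\log(K+1)}/K$.

On $E_1\cap E_2$, every selected action has reward at most $(1-\kappa)M+\kappa\tau W$. The regret there is at least $\kappa\tau(\zeta-W)$, and elsewhere it is nonnegative. Hence
$$R_K\ge\kappa\tau\big(\Pr[E_1\cap E_2]-\mathbb E|\zeta-1|-\mathbb EW\big)=\frac{1-o(1)}{2\log K}.\tag{18}$$

**Step 5: Part (a).** Let $0<c<1+1/t$. The function $\alpha\mapsto(1-\alpha^{-1/2})^{-1}$ equals $1+1/t$ at $\alpha=(1+t)^2$. By continuity, there is $\alpha>(1+t)^2$ with $c(1-\alpha^{-1/2})<1$.

Take $K=\lceil m^\alpha\rceil$ and $p=1/m$. The last term of (5) is then $o(1/\log K)$. By (17) and (18), for large $m$ the regret $R_K$ exceeds the sum of that term and $c\,\Gamma(p)$.

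**Step 6: Part (b).** Take $K=m\lceil\log m\rceil$ and fix $c>0$. Splitting the supremum at $p=1/m$ gives
$$\Lambda(cK)\le\max\{\Gamma(1/m),\;m^{-c}w\}.$$
By (17), this is eventually at most an absolute constant times $\log\log K/(\log K)^2$. Comparing with (18) proves (b). $\square$

## F Proof of Theorem 11

The lower bound was proved under (6) in Appendix C. For the upper bound, fix an allocation with shares at least $p$. Let $f$ be the density of $\mathcal P$, and put $f_{\max}=\sup f$.

**Step 1: The density at a barycenter.** Integrating $f((y+y_0)/2)\ge\sqrt{f(y)f(y_0)}$ over $y$ gives $2^n\ge\sqrt{f(y_0)}\int\sqrt f$. Taking the supremum over $y_0$ shows that $f_{\max}$ is finite and
$$\mathbb E\big(f_{\max}/f(\theta)\big)^{1/2}\le2^n.$$
The function $f^{-1/2}$ is convex on $\{f>0\}$. Jensen's inequality on $C_j$ therefore gives $f(x_j)\ge p^24^{-n}f_{\max}$.

**Step 2: Contracting toward the barycenter.** Let $t=1/(2n+2\log(1/p))$. Since $t\le1/2$, we have $1-t\ge4^{-t}$. With $S_j$ as in Lemma 13, a change of variables and log-concavity give
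$$\mathcal P\big((1-t)S_j+tx_j\big)\ge(1-t)^n\int_{S_j}f(y)^{1-t}f(x_j)^t\,dy\ge\big(p^24^{-2n}\big)^t\,\mathcal P(S_j)\ge\frac p{4e}.$$

**Step 3: Conclusion.** Suppose that $a$ is optimal at $(1-t)y+tx_j$, where $y\in S_j$. Then
$$t\big(\mu_{b_j}(x_j)-\mu_a(x_j)\big)\le(1-t)\big(\mu_a(y)-\mu_{b_j}(y)\big)\le(1-t)\delta_j.$$
So Lemma 2(a) applies with $\lambda_j=(1-t)\delta_j/t$ and $s_j=p/(4e)\ge p/11$. By convexity, $\sum_jp_j\,\omega(x_j)\le\mathbb E\omega(\theta)$. We obtain
$$R_K\le\frac1t\sum_jp_j\delta_j+e^{-Kp/11}\,\mathbb E\omega(\theta).$$
Taking the infimum over allocations completes the proof. $\square$
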